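# A Sharp Heterogeneity Threshold and Staircase Error Bounds for Byzantine-Resilient Federated Low Rank Matrix Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove two sets of results. First, we determine how much heterogeneity can be tolerated in noiseless, incoherent, vertically federated low rank matrix completion (LRMC) when a fraction $\tau<1/2$ of the nodes is Byzantine. Let $G$ be the heterogeneity parameter of Singh, Abbasi and Vaswani (2025), whose guarantee has an error floor proportional to $G$. Let $\kappa$ bound the conditioning of the pooled honest data. Given enough samples, worst-case exact recovery is possible if and only if $\tau\kappa^2\min(1,G^2)<1-\tau$. Beyond this threshold, for rank $r$, a squared subspace error of $d^*/2$ is unavoidable and $d^*+\epsilon^2$ is attainable, where $d^*=\min(r,\lfloor\tau\kappa^2G^2/(1-\tau)\rfloor)$. The lower bounds hold for all protocols, and need at least $2r$ rows and an incoherence parameter of at least $\sqrt2$. Second, we obtain the same two error bounds for low rank column-wise sensing (LRCS), and the lower bound for low rank phase retrieval (LRPR).

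## 1. Introduction

In federated learning, a node whose messages look unusual may be an attacker, or may simply hold unusual data. For this reason, guarantees against Byzantine attacks typically have an error floor that grows with the heterogeneity of the honest data.

Singh, Abbasi and Vaswani (2025) gave a guarantee of this kind for vertically federated LRMC. Each node holds a few entries of a block $X_\ell^*=U^*B_\ell^*$, and the $n\times r$ factor $U^*$ is shared. They assume that any two blocks differ by at most $G$ in Frobenius norm, relative to the largest singular value. Let $\tilde\kappa$ be the ratio of the largest to the smallest singular value over all blocks. For $\tau<0.4$ and $G\le c/\tilde\kappa^2$, their Krum-AltGDmin algorithm reaches subspace error $\max(\epsilon,C\tilde\kappa^2G)$. We ask how far the restriction on $G$ and the floor can be improved, by any algorithm.

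**Related Work.** For general losses, Karimireddy, He and Jaggi (2022) proved that a heterogeneity floor is unavoidable, and that it can vanish under over-parameterization. Allouah et al. (2023) showed that heterogeneity also lowers the breakdown point. Toso et al. (2026) showed that personalized heads remove the heterogeneity bias from Byzantine-resilient representation learning. Their analysis is local, uses fresh samples in each round, and needs a sufficiently small $\tau$. Thus it is known that a floor can vanish. These works do not locate the threshold for low rank matrix learning, or the error beyond it.

In robust subspace recovery, each data point is a fully observed vector. Xu, Caramanis and Sanghavi (2012), Liu et al. (2016) and Maunu and Lerman (2019) study when the subspace is identifiable. Our lower bound builds on their observation that outliers can impersonate a direction held by few inliers. Hardt and Moitra (2013) study computational limits. Steinhardt, Charikar and Valiant (2018) obtain robust rank-$r$ approximation guarantees with an output of rank $15r$. Chen et al. (2016) give near-optimal conditions for exact LRMC with individually corrupted columns. None of these works uses a bound on the differences between nodes.

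**Contributions and Novelty.** We consider noiseless incoherent instances, parameterized by a pooled condition number $\kappa$. One can always take $\kappa\le\tilde\kappa$, and $\kappa$ stays finite when individual blocks are rank deficient. Put $\Lambda=\tau\kappa^2G^2/(1-\tau)$. The following statements hold under the sample and non-degeneracy conditions of Section 2.

(1) **A sharp threshold.** Exact recovery is possible precisely when $\tau\kappa^2\min(1,G^2)<1-\tau$. The regime of Singh et al. lies below this threshold, so its floor is unnecessary. For $n$ at most the block width, we also reduce their sample factor $\tilde\kappa^{10}\log(1/\epsilon)$ to $\tilde\kappa^2$, at some cost in the incoherence parameter and the logarithm (Table 1).

(2) **A staircase beyond it.** Past the threshold, the optimal squared error is $\min(r,\lfloor\Lambda\rfloor)$, up to a factor two and an additive $\epsilon^2$. If $\Lambda<r+1$, the smallest dimension in which the center can enclose $U^*$ is exactly $r+\lfloor\Lambda\rfloor$.

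(3) **An aggregation rule that attains these bounds.** Like Krum (Blanchard et al., 2017), it compares each node with its neighbors. It does so after whitening, and whitens again after each deletion. Repeated whitening and deletion is due to Dunagan and Vempala (2004), and leverage thresholding appears in Cherapanamjeri, Jain and Netrapalli (2017). Applying the idea to differences between nodes gives the exact constant.

We do not claim optimal sample bounds, or a reduction in per-node samples as the number of nodes grows.

## 2. Limits of Secure Federated LRMC

**Problem Setting.** There are $L$ nodes, of which a fixed set of at most $f$ is Byzantine. Here $1\le f<L/2$ and $\tau=f/L$. The other nodes form $\mathcal J_{good}$. Good node $\ell$ has a block $X^*_\ell=U^*B^*_\ell\in\mathbb R^{n\times\tilde q}$, where $U^*$ has $r\le\min(n,\tilde q)$ orthonormal columns. It observes each entry independently with probability $p$, and $Y_\ell$ is its block with the unobserved entries set to zero.

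Byzantine nodes know all the data, collude, and send arbitrary messages. Protocols may use the parameters in the assumptions below. We treat SVDs and convex programs as solved exactly.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $u^{*j}$ for row $j$ of $U^*$, and $b_k^*$ for a column of $B^*_\ell$. For $W$ with any number of orthonormal columns, $SD_F(W,U^*)=\|(I-WW^\top)U^*\|_F$. Let $n_{\min}=\min(n,\tilde q)$ and $\mathcal L=\log((n+\tilde q)L)$. The letters $c,C$ denote positive numerical constants that may change between uses.

**Assumptions.** These concern the good nodes only. Fix $\sigma>0$, $\mu,\kappa\ge1$ and $G\ge0$.

**Assumption 1 (Incoherence).** $\|X_\ell^*\|\le\sigma$, $\ \|u^{*j}\|\le\alpha:=\mu\sqrt{r/n}$, and $\|b_k^*\|\le\beta:=\mu\sigma\sqrt{r/\tilde q}$.

**Assumption 2 (Pooled conditioning).** $\sum_{\ell\in\mathcal J_{good}}B_\ell^*B_\ell^{*\top}\succeq s^2I$, where $s^2=(L-f)\sigma^2/\kappa^2$.

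**Assumption 3 (Bounded heterogeneity).** $\|B_\ell^*-B_{\ell'}^*\|_F\le G\sigma$ for all good $\ell,\ell'$.

The assumptions of Singh et al. imply these with $\sigma=\sigma^*_{\max}$, $\kappa=\tilde\kappa$ and $G=G_B$. Define

$$
\Lambda=\frac{\tau\kappa^2G^2}{1-\tau}=\frac{fG^2\sigma^2}{s^2},\qquad
d^*=\begin{cases}0&\text{if }\tau\kappa^2<1-\tau,\\ \min(r,\lfloor\Lambda\rfloor)&\text{otherwise.}\end{cases}
$$

### 2.1. Lower bound

**Theorem 2.1.** *Let $n\ge2r$, $\mu\ge\sqrt2$ and $d^*\ge1$. Consider any protocol, possibly randomized, with unlimited computation and communication. Each bound below holds for some instance satisfying Assumptions 1–3 and some attack.*

1. *For any $p$, an $r$-dimensional output $\hat U$ has $\mathbb E\,SD_F^2(\hat U,U^*)\ge d^*/2$. If every good block is required to have rank $r$, the bound is $(1-2pL)d^*/2$.*
2. *For any $p$, an output $W$ of dimension less than $r+d^*$ has $\mathbb E\,SD_F^2(W,U^*)\ge1/2$.*
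3. *If $r/\tilde q\le p\le1/2$, some good node's estimate of its own block has*
$$\mathbb E\|\hat X_\ell-X^*_\ell\|_F^2\ge\frac{d^*r\sigma^2}{8\kappa^2p\tilde q}.$$

The proof is in Appendix A.

### 2.2. Whitened neighbor filter

Our algorithms use Assumption 3 only through the following weaker condition.

**Assumption 4 (Margin).** There are an integer $d\ge0$, numbers $\gamma\in(0,1]$ and $R\ge1$, and a norm $\|\cdot\|_\circ$ such that, for all good $\ell,\ell'$,

$$\min_{\|Z\|\le R}\|B_\ell^*-B_{\ell'}^*Z\|_\circ^2\le(1-\gamma)(d+1)\,s^2/f .$$

The norm is the Frobenius norm or, only if $d=0$, the operator norm. Put $\chi=d+1$ in the first case and $\chi=r$ in the second, and let

$$\Gamma=42R\kappa\sqrt\chi/\gamma^{3/2}.$$

**Fact 2.2.** Under Assumptions 1 and 2, Assumption 4 holds in each of these cases.

- **(a)** Assumption 3 holds. Take $Z=I$, the Frobenius norm, $R=1$, $d=\lfloor\Lambda\rfloor$ and $\gamma=1-\Lambda/(d+1)$.
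- **(b)** $\tau\kappa^2<1-\tau$. Take $Z=0$, the operator norm, $R=1$, $d=0$ and $\gamma=1-\tau\kappa^2/(1-\tau)$.
- **(c)** Every good block has $r$-th singular value at least $\sigma/\tilde\kappa$. Take $Z=B_{\ell'}^{*\dagger}B^*_\ell$, where $\dagger$ is the pseudoinverse, the Frobenius norm, $R=\tilde\kappa$, $d=0$ and $\gamma=1$.

A node with an estimate $\hat X$ of rank at most $r$ factors it as $\hat X=FO^\top$, where $O\in\mathbb R^{\tilde q\times r}$ has orthonormal columns. It sends only the $n\times r$ *summary* $F$. The center replaces malformed messages by zero.

> **Algorithm 1: Filter$(F_1,\dots,F_L;\eta,\gamma)$, for $\eta>0$**
>
> 1. Set $S=[L]$, $\theta=\gamma/20$, $\lambda=LR^2\eta^2/\theta^2$ and $\rho=(1+\theta)\sqrt{(1-\gamma)(d+1)/f}+2\theta/\sqrt L$.
> 2. Set $M=\lambda I+\sum_{\ell\in S}F_\ell F_\ell^\top$. Call $\ell'\in S$ a neighbor of $\ell$ if $\min_{\|Z\|\le R}\|M^{-1/2}(F_\ell-F_{\ell'}Z)\|_\circ\le\rho$.
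> 3. If some $\ell\in S$ has at most $f$ neighbors, counting itself, delete it from $S$ and return to line 2.
> 4. Output the top $\min(r+d,n)$ eigenvectors of $M$.

The filter solves at most $L^3$ convex programs in $r^2$ variables, so it costs more than Krum.

**Guarantee for every $d$.** One round of communication suffices.

> **Algorithm 2: One round, accuracy $\epsilon\in(0,1)$**
>
> 1. Set $T=\lceil\log_2(4\Gamma\sqrt r/\epsilon)\rceil$ and $\phi=\gamma/(20R\kappa)$.
> 2. Each node runs the local routine of Lemma 3.3 and sends its summary.
> 3. The center outputs $W=\mathrm{Filter}(F_1,\dots,F_L;\,2^{-T}\sqrt r\sigma,\ \gamma/2)$.

**Theorem 2.3.** *Suppose that Assumptions 1, 2 and 4 hold and*

$$p\,n_{\min}\ge C\kappa^2R^2\gamma^{-2}\mu^4r^4\mathcal L^3T^2.\tag{1}$$

*With probability at least $1-(n+\tilde q)^{-10}$, under every attack, Algorithm 2 returns $W$ of dimension at most $r+d$ with $SD_F(W,U^*)\le\epsilon$. Its first $r$ columns $\hat U$ satisfy $SD_F^2(\hat U,U^*)\le d+\epsilon^2$.*

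**Guarantee for $d=0$.** Here interaction recovers every good block to any accuracy from one fixed sample.

> **Algorithm 3: Exact recovery**
>
> Put $e_t=2^{-t}/15$. For $t=0,1,2,\dots$:
>
> 1. If $t=0$, node $\ell$ lets $\hat X_{\ell,0}$ be a best rank-$r$ approximation of $Y_\ell/p$.
> 2. If $t\ge1$, node $\ell$ forms $U$ by shrinking each row of $W_{t-1}$ longer than $\alpha$ to length $\alpha$. With $\delta=\sqrt2e_{t-1}$, it makes two least squares fits to its observed entries:
>    - it fits $UB$ over matrices $B$ whose columns have norm at most $2\beta$;
>    - it then fits $VB$ over matrices $V$ with $\|V-U\|_F\le2\delta$ and rows of norm at most $2\alpha$.
>
>    It sets $\hat X_{\ell,t}=VB$.
> 3. The nodes send their summaries. The center broadcasts $W_t=\mathrm{Filter}(F_1,\dots,F_L;\,\sigma e_t/\Gamma,\ \gamma)$.

**Theorem 2.4.** *Suppose that Assumptions 1, 2 and 4 hold with $d=0$, and*

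$$p\,n_{\min}\ge C\Gamma^2\mu^2r^2(\mu^2+\mathcal L).\tag{2}$$

*With probability at least $1-(n+\tilde q)^{-10}$, for every attack, every $t\ge0$ and every good $\ell$, Algorithm 3 satisfies*

$$SD_F(W_t,U^*)\le2^{-t},\qquad\|\hat X_{\ell,t}-X_\ell^*\|_F\le2^{-t}\sigma .$$

Combining the three theorems with Fact 2.2(a,b) gives the following.

**Corollary 2.5.** *Let $n\ge2r$ and $\mu\ge\sqrt2$. Consider the worst case over attacks and over instances satisfying Assumptions 1–3.*

1. *If $\tau\kappa^2\min(1,G^2)<1-\tau$, exact recovery (in the limit of the iterations) is possible with high probability under (2). Otherwise it is impossible, even for $p=1$.*
2. *A squared subspace error of $d^*/2$ is unavoidable in expectation. Under (1), $d^*+\epsilon^2$ is attainable with high probability.*
3. *Suppose that $1\le d^*=\lfloor\Lambda\rfloor$, $\epsilon\le1/2$ and (1) holds. Then $r+d^*$ is the least output dimension for which $SD_F(W,U^*)\le\epsilon$ can be guaranteed with probability $1-(n+\tilde q)^{-10}$.*

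The upper bound in item 2 is trivial when $d^*=r$. For item 3, the stated guarantee implies $\mathbb E\,SD_F^2<1/2$, so Theorem 2.1(2) applies.

| Result | Regime | Final $SD_F$ | Sufficient $pn$ | Rounds |
|---|---|---|---|---|
| Singh et al. | $G\le c/\tilde\kappa^2$, $\tau<0.4$ | $\max(\epsilon,\tilde\kappa^2G)$ | $\tilde\kappa^{10}\mu^2r^2\log\tilde q\log\frac1\epsilon$ | $\tilde\kappa^2\log\frac1\epsilon$ |
| Theorem 2.4, case (a) | $\Lambda<1$ | $\epsilon$ | $\kappa^2\gamma^{-3}\mu^2r^2(\mu^2+\mathcal L)$ | $\log\frac1\epsilon$ |
| Theorem 2.4, case (c) | any $G$, finite $\tilde\kappa$ | $\epsilon$ | $\tilde\kappa^4\mu^2r^2(\mu^2+\mathcal L)$ | $\log\frac1\epsilon$ |
| Theorem 2.3, case (a) | any $\Lambda$ | $\sqrt{\lfloor\Lambda\rfloor+\epsilon^2}$ | $\kappa^2\gamma^{-2}\mu^4r^4\mathcal L^3T^2$ | $1$ |

Table 1: *Comparison for $n\le\tilde q$, omitting constants. Every method sends $nr$ numbers per node per round, and ours allow any $\tau<1/2$. In case (a), the sample bounds grow as $\Lambda$ approaches an integer from below. The third row is consistent with Theorem 2.1 because the hard instances have large or infinite $\tilde\kappa$.*

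## 3. Proof Outline for Theorems 2.3 and 2.4

The integer part comes from a counting argument. Ignore noise and the ridge $\lambda$. After whitening, each dimension spanned by the surviving summaries carries exactly one unit of energy. Good nodes put no energy outside the whitened image of $U^*$. A surviving Byzantine node is close to a good node, so it puts at most $\Lambda/f$ there. Hence there are at most $\lfloor\Lambda\rfloor$ extra dimensions. The first lemma makes this rigorous for inexact summaries.

**Lemma 3.1 (Filter).** *Let Assumptions 2 and 4 hold. If every good node sends the summary of an estimate with $\|\hat X_\ell-X_\ell^*\|_F\le\eta$, then Algorithm 1 returns $W$ with $SD_F(W,U^*)\le\Gamma\eta/\sigma$.*

By Theorem 2.1(3), a node cannot always estimate its whole block accurately. The next two lemmas let it give up a few columns. Write $X_K$ for $X$ with the columns outside $K$ set to zero.

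**Lemma 3.2 (Dropping columns).** *Let Assumptions 1, 2 and 4 hold and let $\phi=\gamma/(20R\kappa)$. Zero out at most $\phi^2\tilde q/(\mu^2r)$ columns of each good block. The new blocks satisfy Assumptions 2 and 4 with $(s,\gamma)$ replaced by $((1-0.1\gamma)s,\ \gamma/2)$. The new value of $\Gamma$ is at most $4\Gamma$.*

*Proof.* Each block changes by at most $\phi\sigma$ in Frobenius norm. So the smallest pooled singular value drops by at most $\sqrt L\phi\sigma\le\sqrt2\kappa\phi s\le0.1\gamma s$. Put $s'=(1-0.1\gamma)s$. Since $\sqrt f\sigma\le\kappa s$, the new distance in Assumption 4, multiplied by $\sqrt f$, is at most

$$s\sqrt{(1-\gamma)(d+1)}+2R\phi\kappa s\le(1-0.4\gamma)s\sqrt{d+1}\le(1-0.3\gamma)s'\sqrt{d+1}.$$

Finally, $(1-0.3\gamma)^2\le1-\gamma/2$ and $2^{3/2}/0.9<4$. □

**Lemma 3.3 (Local partial recovery).** *Let Assumption 1 hold, $\phi\in(0,1)$, $T\ge1$ and $p\,n_{\min}\ge C\phi^{-2}\mu^4r^4\mathcal L^3T^2$. With probability at least $1-(n+\tilde q)^{-10}$, every good node computes from its own data a set $K$ and a matrix $\hat X_\ell$ of rank at most $r$ such that*

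$$\tilde q-|K|\le\phi^2\tilde q/(\mu^2r),\qquad\|\hat X_\ell-(X_\ell^*)_K\|_F\le2^{-T}\sqrt r\sigma .$$

In Algorithm 3, the Byzantine nodes can make $U$ depend on all the samples. The last lemma therefore holds uniformly over $U$.

**Lemma 3.4 (Uniform local refinement).** *Let Assumption 1 hold, $\zeta\in(0,1)$ and $p\,n_{\min}\ge C\zeta^{-2}\mu^2r^2(\mu^2+\mathcal L)$. With probability at least $1-(n+\tilde q)^{-10}$, the following hold at every good node.*

1. $\|\hat X_{\ell,0}-X_\ell^*\|_F\le3\zeta\sigma$.
2. *Let $\delta\le0.1$, and let $U$ be any matrix with rows of norm at most $\alpha$ and $\|U-U^*O\|_F\le\delta$ for some orthogonal $O$. Then the two fits of Algorithm 3 give $\|VB-X^*_\ell\|_F\le C_1\zeta\sigma\delta$, where $C_1\geq 1$ is a numerical constant.*

Lemmas 3.1, 3.3 and 3.4 are proved in Appendices B, D and E.

### 3.1. Proving Theorem 2.3

By Lemmas 3.2 and 3.3, we may apply Lemma 3.1 to the truncated blocks. This gives $SD_F(W,U^*)\le4\Gamma\sqrt r\,2^{-T}\le\epsilon$. Also,

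$$SD_F^2(\hat U,U^*)=SD_F^2(W,U^*)+\|(WW^\top-\hat U\hat U^\top)U^*\|_F^2\le\epsilon^2+d.\qquad\square$$

### 3.2. Proving Theorem 2.4

Apply Lemma 3.4 with $\zeta=1/(45C_1\Gamma)$. We show by induction that $\|\hat X_{\ell,t}-X_\ell^*\|_F\le\sigma e_t/\Gamma$ for all good $\ell$. By Lemma 3.1, this implies $SD_F(W_t,U^*)\le e_t$.

The case $t=0$ is Lemma 3.4(1). Suppose the claim holds at $t-1$. Aligning principal vectors gives an orthogonal $O$ with $\|W_{t-1}-U^*O\|_F\le\sqrt2e_{t-1}=\delta\le0.1$. Row shrinking is the projection onto a convex set containing $U^*O$, so $\|U-U^*O\|_F\le\delta$. By Lemma 3.4(2), the new error is at most $2\sqrt2C_1\zeta\sigma e_t\le\sigma e_t/\Gamma$. □

The row shrinking step is from Yi et al. (2016). Singh et al. (Appendix F) avoid it during their iterations because it loses a factor $\sqrt2$. Here the local contraction absorbs that loss.

## 4. Limits of Secure Federated LRCS and LRPR

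In LRCS, a node observes $y_k=A_kx_k^*$ for each of its columns, where the $A_k$ are independent $m\times n$ standard Gaussian matrices. In LRPR, it observes $|y_k|$.

**Theorem 4.1.** *Under the hypotheses of Theorem 2.1, the bound $d^*/2$ of its item 1 and the bound of its item 2 hold for LRCS and LRPR, for every $m$.*

*For an upper bound in LRCS, suppose that Assumptions 1 (without the row bound), 2 and 4 hold. With $T$ as in Algorithm 2, let*

$$m\tilde q\ge C\kappa^2R^2\gamma^{-2}\mu^2r^2(n+\tilde q)\mathcal LT^2 .$$

*Then Algorithm 2, with the local routine below, satisfies the conclusions of Theorem 2.3 with probability at least $1-T(n+\tilde q)^{-10}$.*

*Proof.* For these two lower bounds, each node uses the same block in both scenarios of Appendix A. So the measurement model is irrelevant.

For the upper bound, we only need a replacement for Lemma 3.3. Split the measurements into $T$ batches of $m_0=\lfloor m/T\rfloor$ per column, and put $\omega=2\mu^2rT/(\phi^2\tilde q)$. Start from $\hat X=0$ and $e=\sqrt r\sigma$. Suppose that the residual $Z=X^*_\ell-\hat X$ on the retained columns has $\|Z\|_F\le e$. With a fresh batch, the node does the following.

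1. It drops column $k$ if $\|A_kz_k\|^2>m_0\omega e^2$.
2. It adds $A_k^\top A_kz_k/m_0$ to each remaining column of $\hat X$, and truncates the result to rank $r$.

Split $A_k$ into its action on $z_k$ and on $z_k^\perp$. For $z_k\neq0$, this gives the representation

$$\frac{A_k^\top A_kz_k}{m_0}=\Big(w_k^2-\frac{w_k\langle g_k,z_k\rangle}{\sqrt{m_0}\|z_k\|}\Big)z_k+\frac{\|A_kz_k\|}{m_0}g_k,\qquad w_k=\frac{\|A_kz_k\|}{\sqrt{m_0}\|z_k\|}.$$

Here the $g_k$ are independent standard Gaussian vectors, independent of the $w_k$. By Gaussian and chi-squared tail bounds, except with probability $e^{-15\mathcal L}$:

- every $w_k^2$ is at most $2$;
- every bracket is within $C\sqrt{\mathcal L/m_0}$ of $1$;
- the matrix with columns $g_k$ has norm at most $C\sqrt{(n+\tilde q)\mathcal L}$.

Thus at most $2/\omega$ columns are dropped. Before truncation, the operator norm error is at most $Ce\sqrt{\omega(n+\tilde q)\mathcal L/m_0}\le e/(6\sqrt r)$. By (T3) of Appendix C, the new Frobenius error is at most $e/2$.

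Over $T$ steps, at most $2T/\omega=\phi^2\tilde q/(\mu^2r)$ columns are dropped. A union bound over steps and nodes, followed by the argument of Section 3.1, completes the proof. □

We do not prove an upper bound for LRPR. The factor two between $d^*/2$ and $d^*$ also remains open.

## A. Proof of Theorem 2.1

**The instances.** Put $d=d^*$ and $a=s/\sqrt f$. Since $d^*\ge1$, its definition gives $a\le\sigma$ and $da^2\le G^2\sigma^2$. Also $a\ge\sigma/\kappa$, because $f<L/2$.

Choose $r$ disjoint groups of $n_1=2\lfloor n/(2r)\rfloor\ge n/(2r)$ rows, and $r$ disjoint groups of $q_1=\lfloor\tilde q/r\rfloor\ge\tilde q/(2r)$ columns. Let $u_i$ have independent uniform entries $\pm n_1^{-1/2}$ on row group $i$, and zeros elsewhere. Let $z_i$ equal $q_1^{-1/2}$ on column group $i$, and zero elsewhere.

Partition the nodes into $J_0,J_1,J_c$, of sizes $f,f,L-2f$. For $\ell\in J_c$ and $i\le d$, let $z_{i\ell}$ be the restriction of $z_i$ to a set of *marked* columns, specified below. For $\ell\in J_0\cup J_1$, let $z_{i\ell}=z_i$. With $U=[u_1,\dots,u_r]$, put

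$$X_\ell(U)=a\sum_{i\le d}u_iz_{i\ell}^\top+\sigma\sum_{i>d}u_iz_i^\top .$$

Whether the good set is $J_c\cup J_0$ or $J_c\cup J_1$, these blocks satisfy the assumptions:

- Assumption 1 holds by disjointness of supports, $a\le\sigma$ and $\mu\ge\sqrt2$.
- The pooled Gram matrix is diagonal. Its first $d$ entries are at least $fa^2=s^2$, and the others equal $(L-f)\sigma^2\ge s^2$.
- Any two blocks differ by at most $a\sqrt d\le G\sigma$ in Frobenius norm.

**Two scenarios.** Call a row of group $i\le d$ *seen* if some node of $J_c$ observes it in one of that node's marked columns of group $i$. Choose a set $\Phi_i$ of unseen rows of group $i$, as a function of the sampling masks only. Obtain $U'$ from $U$ by flipping the signs on each $\Phi_i$. Given the masks, this is a bijection of the sign patterns. So $U'$ has the same law as $U$ and is also independent of the masks.

- In scenario 0, the truth is $U$. The nodes of $J_1$ are Byzantine and follow the protocol using $X_\ell(U')$.
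- In scenario 1, the truth is $U'$. The nodes of $J_0$ are Byzantine and follow the protocol using $X_\ell(U)$.

Both attacks can be carried out, since the attackers know the masks. Nodes of $J_c$ observe the same values in both scenarios. Using the same masks and protocol randomness, all outputs therefore coincide. It suffices to bound the error averaged over the two scenarios and the signs, since some fixed choice attains the average.

**Items 1 and 2.** Take $|\Phi_i|=n_1/2$ if that many rows are unseen, and $\Phi_i=\emptyset$ otherwise. Let $d'$ count the indices of the first kind. For these indices, $u_i\perp u_i'$.

The nonzero eigenvalues of $UU^\top+U'U'^\top$ are $2$, with multiplicity $r-d'$, and $1$, with multiplicity $2d'$. Hence any $W$ of dimension at most $r+j$, with $0\le j\le d'$, satisfies

$$SD_F^2(W,U)+SD_F^2(W,U')\ge2r-\big(2(r-d')+d'+j\big)=d'-j .$$

With no marked columns, $d'=d$. Taking $j=0$ and $j=d-1$ gives the bounds $d/2$ and $1/2$.

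To give every block rank $r$, mark one column per group $i\le d$ at each node of $J_c$. A row is then seen with probability at most $pL$. By Markov's inequality, $\mathbb E\,d'\ge(1-2pL)d$.

**Item 3.** Mark $t=\lfloor1/(2p)\rfloor$ columns per group $i\le d$ at one node $\ell\in J_c$, and none elsewhere. We have $1/(4p)\le t\le q_1$. Let $\Phi_i$ contain all the unseen rows of group $i$. Then

$$\mathbb E\|X_\ell(U)-X_\ell(U')\|_F^2=4(1-p)^t\,\frac{da^2t}{q_1}\ge\frac{dra^2}{2p\tilde q}.$$

The average of the node's two squared errors is at least a quarter of this. Now use $a\ge\sigma/\kappa$. □

## B. Proof of Lemma 3.1

Assume $r+d<n$, since otherwise the output spans $\mathbb R^n$. Let $X_g^*$ and $\hat X_g$ concatenate the good blocks and their estimates. We use $\eta/\sqrt\lambda=\theta/(R\sqrt L)$ and $\sqrt L/s\le\sqrt2\kappa/\sigma$.

**No good node is deleted.** While $S\supseteq\mathcal J_{good}$, every vector $y$ satisfies

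$$s\|U^{*\top}y\|\le\|X_g^{*\top}y\|\le\|\hat X_g^\top y\|+\sqrt L\eta\|y\|\le(1+\theta)\|M^{1/2}y\|.\tag{3}$$

Thus $\|M^{-1/2}U^*\|\le(1+\theta)/s$. For good $\ell,\ell'$, take $Z$ from Assumption 4 and put $Z'=O_{\ell'}^\top ZO_\ell$. Then $\|Z'\|\le R$ and $F_\ell-F_{\ell'}Z'=(\hat X_\ell-\hat X_{\ell'}Z)O_\ell$. Therefore

$$\|M^{-1/2}(F_\ell-F_{\ell'}Z')\|_\circ\le\frac{1+\theta}{s}\|B_\ell^*-B^*_{\ell'}Z\|_\circ+\frac{(1+R)\eta}{\sqrt\lambda}\le\rho .$$

So every good node has at least $L-f>f$ neighbors. By induction, none is deleted.

**Energy outside the true subspace.** Consider the final $S$ and $M$. Let $Q$ be an orthogonal projector with $QM^{-1/2}U^*=0$. In the operator norm case, require $Q$ to have rank one. In both cases, $\|QA\|_F\le\|A\|_\circ$ for every matrix $A$.

A good node has $\|QM^{-1/2}F_\ell\|_F\le\theta/(R\sqrt L)$. A surviving Byzantine node has a good neighbor, so for it this norm is at most $\rho+\theta/\sqrt L$. Summing the squares,

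$$
\begin{aligned}
\operatorname{tr}\big(Q(I-\lambda M^{-1})\big)&=\sum_{\ell\in S}\|QM^{-1/2}F_\ell\|_F^2\\
&\le\theta^2+\Big((1+\theta)\sqrt{(1-\gamma)(d+1)}+3\theta\Big)^2\\
&\le(d+1)(1-\gamma+8\theta+17\theta^2)\le(d+1)(1-\gamma/2).
\end{aligned}\tag{4}
$$

**Counting dimensions.** Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of $M-\lambda I$. Then $I-\lambda M^{-1}$ has eigenvalues $x_i=\lambda_i/(\lambda_i+\lambda)$.

The span of the top $r+d+1$ eigenvectors contains a $(d+1)$-dimensional subspace orthogonal to $M^{-1/2}U^*$. Applying (4) to its projector gives $x_{r+d+1}\le1-\gamma/2$. Hence

$$\lambda_i+\lambda\le2\lambda/\gamma\quad\text{for }i>r+d,\qquad\text{where}\quad\frac{\sqrt{2\lambda/\gamma}}s\le\frac{40R\kappa\eta}{\gamma^{3/2}\sigma}.\tag{5}$$

In the operator norm case, apply (3) and (5) to unit vectors $y\perp W$. This gives

$$SD_F(W,U^*)\le\sqrt r(1+\theta)\sqrt{2\lambda/\gamma}\,/s\le\Gamma\eta/\sigma.$$

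In the Frobenius case, apply (4) also to the projector onto the whole orthogonal complement of $M^{-1/2}U^*$. By Ky Fan's minimum principle, $\sum_{i>r}x_i\le d+1$. With (5), this gives $\sum_{i>r+d}\lambda_i\le2\lambda(d+1)/\gamma$. Since $\hat X_g\hat X_g^\top\preceq M-\lambda I$,

$$s\,SD_F(W,U^*)\le\|(I-WW^\top)X_g^*\|_F\le\sqrt{2\lambda(d+1)/\gamma}+\sqrt L\eta\le s\,\Gamma\eta/\sigma.\qquad\square$$

## C. Standard tools

Below, "w.h.p." means except with probability $e^{-20\mathcal L}$. Each lemma uses at most $10L(n+\tilde q)^2$ such events. (In Lemma 3.3, $p\le1$ forces $T\le n_{\min}$.) A union bound then gives the stated probabilities.

**(T1) Matrix Bernstein** (Tropp, 2012, Theorem 1.6). Let $S_i$ be independent centered matrices with dimensions at most $n+\tilde q$ and $\|S_i\|\le b$. Suppose $\|\sum\mathbb ES_iS_i^\top\|$ and $\|\sum\mathbb ES_i^\top S_i\|$ are at most $v$. Then w.h.p. $\|\sum S_i\|\le C(\sqrt{v\mathcal L}+b\mathcal L)$.

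We use two consequences. Here $\xi$ denotes independent Bernoulli$(p)$ variables, and $\odot$ is the entrywise product.

- **(a)** If $H\succ0$, $\sum v_iv_i^\top\preceq H$, and $v_i^\top H^{-1}v_i\le cp/\mathcal L$ for all $i$, then w.h.p. $-H/2\preceq\sum(\xi_i/p-1)v_iv_i^\top\preceq H/2$.
- **(b)** If the rows and columns of $Z$ have norm at most $z$, then w.h.p. $\|\xi\odot Z/p-Z\|\le C\big(z\sqrt{\mathcal L/p}+\max_{jk}|Z_{jk}|\,\mathcal L/p\big)$.

**(T2) Norm of the mask** (Bandeira & van Handel, 2016, Corollary 3.12 and Remark 3.13). Consider a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by one. If the variances in each row sum to at most $v$, its norm exceeds $C\sqrt v+t$ with probability at most $Ne^{-ct^2}$.

Apply this to the symmetric dilation of $\xi-p\mathbf 1\mathbf 1^\top$. If $p(n+\tilde q)\ge\mathcal L$, then w.h.p. $\|\xi/p-\mathbf 1\mathbf 1^\top\|\le C\sqrt{(n+\tilde q)/p}$.

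**(T3) Truncation.** If $X$ has rank at most $r$ and $\hat X$ is a best rank-$r$ approximation of $X+\Xi$, then $\|\hat X-X\|_F\le3\sqrt r\|\Xi\|$. Indeed, the difference has rank at most $2r$ and norm at most $2\|\Xi\|$.

## D. Proof of Lemma 3.3

Alternating deletions with a spectral step is the partial completion strategy of Kelner et al. (2023). We need to keep every row, so we repair the rows at each step using the incoherence of $U^*$.

Fix a node and write $X=U^*B^*$. Put $\omega=2\mu^2r^2\mathcal LT/(\phi^2\tilde q)$. The node generates $J=\lceil C\mathcal LT\rceil$ independent masks of rate $p_0=p/J$ inside its own mask. This is possible because their union has rate at most $p$. By hypothesis,

$$p_0\ge C\mu^2r^2\mathcal L\max(\omega,1/n).\tag{6}$$

Start with $\hat X=0$ and $e=\sqrt r\sigma$. All matrices are restricted to the columns retained so far. Given $\hat X$ of rank at most $r$ with $\|X-\hat X\|_F\le e$, the four steps below halve $e$ and delete at most $2r\mathcal L/\omega$ columns. Repeating them $T$ times proves the lemma.

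**Step 1: delete columns of high leverage.** Let the rows of $B$ be an orthonormal basis of the row space of $\hat X$, possibly empty. Then

$$X-\hat X=DB+U^*N,\qquad D=(X-\hat X)B^\top,\quad N=B^*(I-B^\top B),$$

with $\|D\|_F,\|N\|_F\le e$. The decomposition persists when columns of $X,\hat X,B,N$ are deleted.

Let $H=I/n+\sum_kb_kb_k^\top$, summed over retained columns. While some retained column has $b_k^\top H^{-1}b_k>\omega$, delete it and update $H$. Each deletion multiplies $\det H$ by $1-b_k^\top H^{-1}b_k<\exp(-\omega)$. Since $I/n\preceq H\preceq(1+1/n)I$, there are at most $r\log(n+1)/\omega$ deletions. Keep the final $H$ fixed, and write $\|w\|_H^2=w^\top Hw$.

**Step 2: repair the rows.** For row $j$ and a fresh mask, let $\hat w$ minimize

$$\psi(w)=p_0^{-1}\sum_k\xi_{jk}\big((X-\hat X)_{jk}-w^\top b_k\big)^2+\|w\|^2/n .$$

By (T1a), the matrix of the quadratic part of $\psi$ dominates $H/2$ with probability at least $0.9$. At row $j$ of $D$, we have $\mathbb E\psi(D^j)\le\alpha^2e^2+e^2/n\le2\alpha^2e^2$. By Markov's inequality and $\psi\ge0$, with probability at least $0.8$,

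$$\|\hat w-D^j\|_H^2\le2\psi(D^j)\le40\alpha^2e^2\le(7\alpha e)^2 .$$

Boost this as in Nemirovski and Yudin (1983). Repeat with $C\mathcal L$ masks, and select an estimate within $H$-distance $14\alpha e$ of more than half of the estimates. W.h.p., more than half of them are within $7\alpha e$ of $D^j$. Then a valid selection exists, and any valid selection is within $21\alpha e$ of $D^j$.

Collect the selected rows in $\hat D$, and put $\hat X'=\hat X+\hat DB$. Then

$$Z:=X-\hat X'=U^*N+(D-\hat D)B.$$

The last term has rows of norm at most $21\alpha e$, and entries of size at most $21\alpha e\sqrt\omega$.

**Step 3: delete columns with a large residual.** With a fresh mask, delete column $k$ if one of its observed entries has $|Z_{jk}|>22\alpha e\sqrt\omega$. This requires $\|N_k\|>e\sqrt\omega$, where $N_k$ is column $k$ of $N$. So at most $1/\omega$ columns are deleted.

W.h.p., each column has at most $2p_0n$ observations and, by (T1a), satisfies $p_0^{-1}\sum_j\xi_{jk}u^{*j}u^{*j\top}\succeq I/2$. In a retained column, the observed entries of $U^*N_k$ have size at most $43\alpha e\sqrt\omega$. Hence $\|N_k\|\le86\mu e\sqrt{r\omega}$.

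Thus $Z$ now has row norms at most $22\alpha e$, column norms at most $C\mu e\sqrt{r\omega}$, and entries of size at most $C\mu^2re\sqrt{\omega/n}$.

**Step 4: spectral update.** With a fresh mask, truncate $\hat X'+\xi\odot Z/p_0$ to rank $r$. By (6), $x:=\mu^2r\mathcal L\max(\omega,1/n)/p_0\le c/r$. By (T1b) and (T3), the new error is w.h.p. at most $C\sqrt r(\sqrt x+x)e\le e/2$. □

## E. Proof of Lemma 3.4

The two fits form a constrained step of alternating minimization (Jain, Netrapalli, & Sanghavi, 2013). Fix a node and write $X=U^*B^*$. Define $\langle P,P'\rangle_\Omega=p^{-1}\sum_{jk}\xi_{jk}P_{jk}P'_{jk}$, with seminorm $\|\cdot\|_\Omega$.

**The random events.** Under the sample condition, the following hold with the stated probability.

- **(E1)** $\|\xi/p-\mathbf 1\mathbf 1^\top\|\le\zeta\sigma/(\alpha\beta)$. This is (T2).
- **(E2)** $\frac12\|\Delta\|_F^2\le\|U^*\Delta\|_\Omega^2\le\frac32\|\Delta\|_F^2$ for all $\Delta$. This is (T1a) in each column, with $H=I$.
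- **(E3)** $\|DB^*\|_F^2\le2\|DB^*\|_\Omega^2+\zeta^2\sigma^2\|D\|_F^2$ for all $D$. This is (T1a) in each row, with $H=B^*B^{*\top}+\zeta^2\sigma^2I$.
- **(E4)** $\|Y/p-X\|\le\zeta\sigma/\sqrt r$. This is (T1b), with $z=\mu\sigma\sqrt{r/n_{\min}}$ and entries of size at most $\alpha\beta$.

Item 1 follows from (E4) and (T3). The rest of the proof is deterministic. The events are unchanged by the rotation $(U^*,B^*)\mapsto(U^*O,O^\top B^*)$, so we take $O=I$.

**A mixing inequality.** Let $\|\cdot\|_{row}$ and $\|\cdot\|_{col}$ denote the largest row norm and the largest column norm. As in Chen and Li (2019), (E1) gives

$$|\langle PQ,P'Q'\rangle_\Omega-\langle PQ,P'Q'\rangle|\le\frac{\zeta\sigma}{\alpha\beta}\|P\|_{row}\|P'\|_F\|Q\|_F\|Q'\|_{col}.\tag{7}$$

Indeed, the difference equals $\sum_{jk}(\xi_{jk}/p-1)\langle P^j\otimes P'^j,Q_k\otimes Q'_k\rangle$. Its size is at most the norm in (E1) times $(\sum_j\|P^j\|^2\|P'^j\|^2)^{1/2}(\sum_k\|Q_k\|^2\|Q'_k\|^2)^{1/2}$.

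**A reference factorization.** Put $\Theta=U^\dagger U^*$. Since $\sigma_{\min}(U)\ge0.9$, we have $\|\Theta-I\|\le1/9$ and $\|\Theta^{-1}\|\le9/8$. Define

$$E=U^*-U\Theta,\qquad B^\circ=\Theta B^*,\qquad V^\circ=U^*\Theta^{-1}=U+E\Theta^{-1}.$$

Then $U^\top E=0$, $\|E\|_F\le\delta$, and $X=UB^\circ+EB^*=V^\circ B^\circ$. The matrices $B^\circ$ and $V^\circ$ are feasible for the first and second fit, respectively.

**First fit.** Let $\Delta=B-B^\circ$, so $\|\Delta\|_{col}\le4\beta$. Optimality gives $\|U\Delta-EB^*\|_\Omega\le\|EB^*\|_\Omega$. By (7) and $U^\top E=0$,

$$\|U\Delta\|_\Omega^2\le2\langle U\Delta,EB^*\rangle_\Omega\le2\zeta\sigma\delta\|\Delta\|_F .$$

Again by (7), $\|(U-U^*)\Delta\|_\Omega^2\le\delta^2\|\Delta\|_F^2+8\zeta\sigma\delta\|\Delta\|_F$. Combining both bounds with (E2),

$$\tfrac12\|\Delta\|_F^2\le2\delta^2\|\Delta\|_F^2+20\zeta\sigma\delta\|\Delta\|_F .$$

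Hence $\|\Delta\|_F\le42\zeta\sigma\delta$.

**Second fit.** Let $D=V-V^\circ$, so $\|D\|_F\le4\delta$ and $\|D\|_{row}\le4\alpha$. We have

$$VB-X=DB^\circ+D\Delta+V^\circ\Delta .$$

By optimality and (E2), $\|VB-X\|_\Omega\le\|V^\circ\Delta\|_\Omega\le2\|\Delta\|_F$. By (7),

$$\|D\Delta\|_\Omega^2\le16\delta^2\|\Delta\|_F^2+64\zeta\sigma\delta\|\Delta\|_F\le C(\zeta\sigma\delta)^2 .$$

The triangle inequality now gives $\|DB^\circ\|_\Omega\le C\zeta\sigma\delta$. Applying (E3) to $D\Theta$ gives $\|DB^\circ\|_F\le C\zeta\sigma\delta$. Since $\|V\|\le1.3$,

$$\|VB-X\|_F\le\|DB^\circ\|_F+\|V\|\,\|\Delta\|_F\le C_1\zeta\sigma\delta.\qquad\square$$
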